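# Rigidity of Coordinate-wise Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate-wise $(\boldsymbol L_0,\boldsymbol L_1)$ condition lets the curvature in each coordinate grow with the corresponding partial derivative. It was introduced to describe Transformer losses, and it underlies analyses of SignSGD-type and Adam-type methods. In this paper, we ask which losses can use this freedom, and we prove that the condition is rigid. Suppose the loss is invariant under rotations $W\mapsto UW$ of a weight matrix with $k$ rows, as in a standard attention head. Then the total $\boldsymbol L_1$ term on these weights is at most $\sqrt2\|\boldsymbol L_1\|_\infty\|W\|_{\rm op}/\sqrt k$ times the total $\boldsymbol L_0$ term, whereas the norm version of the condition allows an exponential ratio. A polynomial bounded from below satisfies the condition if and only if it is a sum, over disjoint sets of variables, of a quadratic and of polynomials in single linear forms. Every superquadratic function of at least two variables violates the condition in almost every orthonormal basis. Finally, we show that gradient descent with a constant step size gains exactly one logarithm from the coordinate-wise condition. This closes the gap between its known upper and lower bounds under both versions.

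## 1 Introduction

Deep learning losses do not have Lipschitz gradients. Zhang et al. [13] therefore introduced the relaxed condition
$$\|\nabla^2F(x)\|_{\rm op}\le L_0+L_1\|\nabla F(x)\|_2, \tag{1}$$
which we call the *norm version*. Crawshaw et al. [4] found that the fitted constants differ widely across the weights of a Transformer. They proposed to impose one inequality per coordinate, with $|\partial_jF|$ in place of the gradient norm (Assumption 2). Under it, they proved that a generalized SignSGD algorithm converges without clipping.

The refinement looks mild, and in one dimension it changes only constants. Yet, a gradient typically vanishes at isolated points, while a partial derivative vanishes on a hypersurface. On that hypersurface the $\boldsymbol L_1$ term gives no help, however large the rest of the gradient is. This suggests a question: *which losses can use the coordinate-wise $\boldsymbol L_1$ term, and what is gained by assuming it?*

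Our **first contribution** concerns the motivating example. The rotation symmetry of attention turns the condition into a bound on the gradient that does not involve $\boldsymbol L_1$. Hence, the curvature exceeds its $\boldsymbol L_0$ level by a factor of at most $1+\sqrt2\|\boldsymbol L_1\|_\infty\|W\|_{\rm op}/\sqrt k$ (Theorem 1). The result is local and sharp up to a constant.

Our **second contribution** needs no symmetry. We classify the polynomials that are bounded from below and satisfy the condition (Theorem 2), and we prove a layer-wise counterpart (Theorem 3). We also show that a superquadratic function satisfies the condition only in a null set of bases (Theorem 4). Theorems 2 and 4 cover the weaker assumption of Yu et al. [11] as well.

Our **third contribution** is the exact complexity of gradient descent (GD) with a constant step size. The lower bound in [13, 4] is a logarithm below the upper bound in [13]. We show that the lower bound is tight under the coordinate-wise condition, and that the upper bound is tight under (1) from dimension two on (Theorem 5).

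Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and outlines the arguments, Section 5 applies them to standard losses, and Section 6 discusses limitations. Complete proofs are in the Appendix.

**Notations** We write $[d]=\{1,\dots,d\}$, $\partial_j=\partial/\partial x_j$, and $\partial_v$ for the derivative along a vector $v$. The standard basis vectors are $e_j$, and $x_S$ is the restriction of $x$ to the coordinates in $S$. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For an algorithm started at $x_1$, the *sublevel set* is $\{x:F(x)\le F(x_1)\}$.

## 2 Related Works

**Coordinate-wise and Layer-wise Conditions** Per-coordinate smoothness constants appear in the analysis of SignSGD in [3]. The relaxed version is due to [4], and it was later used for RMSProp and Adam [14]. Yu et al. [11] weaken it to a bound on the Taylor remainder by a diagonal quadratic form with entries $l_{0,j}+l_{1,j}|\partial_jF|$. Riabinin et al. [9] use a layer-wise version. These works derive convergence rates and do not characterize the functions that their assumptions admit.

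**Validity of Relaxed Smoothness** The closest results to ours are counterexamples. Patel and Varner [8] and Alimisis et al. [1] exhibit neural networks on which (1) fails globally. Our results are classifications and local inequalities, and they also exclude losses that do satisfy (1). Xie et al. [10] observed that rotating the loss hurts Adam. Theorem 4 describes what a rotation does to the assumption itself.

**Symmetries of Neural Networks** Differentiating a symmetry to relate gradients and Hessians is a known technique [7], and reflection symmetries force gradient components to vanish [15]. The rotation invariance of the residual stream is used in [2]. To our knowledge, these facts have not been applied to coordinate-wise relaxed smoothness.

## 3 Settings and Preliminaries

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is twice continuously differentiable and $F^*:=\inf F>-\infty$.

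**Assumption 2** ([4]). There are $\boldsymbol L_0,\boldsymbol L_1\in[0,\infty)^d$ such that, whenever $\|y-x\|_2\le1/\|\boldsymbol L_1\|_\infty$,
$$|\partial_jF(y)-\partial_jF(x)|\le\Big(\frac{L_{0,j}}{\sqrt d}+L_{1,j}|\partial_jF(x)|\Big)\|y-x\|_2\qquad\text{for all }j\in[d]. \tag{2}$$

Throughout, we abbreviate
$$a_j=L_{0,j}/\sqrt d,\qquad L=\|a\|_2,\qquad b=\|\boldsymbol L_1\|_\infty .$$
When the constants are the same for all coordinates, $L=L_0$ and $b=L_1$. We will mostly use the following pointwise form.

**Lemma 1.** *Under Assumption 1, Assumption 2 implies that, for all $x$ and $j$,*
$$\|\nabla\partial_jF(x)\|_2\le a_j+L_{1,j}|\partial_jF(x)|. \tag{3}$$
*Conversely, (3) for all $x$ and $j$ implies Assumption 2 with constants $(2\boldsymbol L_0,2\boldsymbol L_1)$.*

Two of our theorems need only the much weaker property that
$$\partial_j^2F\ \text{ is bounded on }\ \{x:|\partial_jF(x)|\le1\}. \tag{4}$$
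This ignores mixed derivatives and allows any growth of the curvature. It follows from (3). It also follows from [11, Assumption 2a], which gives $|\partial_j^2F|\le l_{0,j}+l_{1,j}|\partial_jF|$ when applied along $e_j$.

The last assumption is used only in Section 4.1.

**Assumption 3.** The parameters are $x=(W,\theta)$, with $W\in\mathbb R^{k\times n}$ and $k\ge2$. For every $U\in SO(k)$, we have $F(U\cdot x)=F(x)$, where $U\cdot x:=(UW,\theta)$.

This holds for every data distribution, with or without weight decay, in the following cases.

- In a standard attention head of dimension $k$, the queries and keys enter only through their inner products. We can take $W=[W_Q,W_K]$, with the biases appended as columns, and let $\theta$ be the rest of the network. We can also take $W=[W_V,W_O^\top]$.
- In a pre-norm Transformer with learned embeddings, no dropout, and RMS normalization without gains, the whole residual stream can be rotated [2]. Then $k$ is the model width and $W$ contains all the weight matrices.

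## 4 Rigidity of the Coordinate-wise Condition

### 4.1 Losses with a Rotation Symmetry

Let $J$ be the set of coordinates $j=(i,c)$ of $W$, and let $g_c(x)\in\mathbb R^k$ be the gradient with respect to column $c$. Define
$$\underline a_c=\min_{i\in[k]}a_{(i,c)},\qquad \kappa=\frac{\sqrt2\,b\,\|W\|_{\rm op}}{\sqrt k}.$$

**Theorem 1.** *Under Assumptions 1 and 3, fix $x=(W,\theta)$. Suppose that (3) holds for $j\in J$ at all the points $U\cdot x$. Then:*

*(i) For every column $c$ and every unit vector $v\perp g_c(x)$, the function $\langle v,g_c(\cdot)\rangle$ has a gradient of norm at most $\underline a_c$ at $x$.*

*(ii) For every column $c$, we have $\|g_c(x)\|_2\le\sqrt2\,\underline a_c\|W\|_{\rm op}$.*

*(iii) For $p\in\{1,2\}$,*
$$\big\|(L_{1,j}|\partial_jF(x)|)_{j\in J}\big\|_p\le\kappa\,\big\|(a_j)_{j\in J}\big\|_p .$$

*If (3) is assumed only within distance $3\|W\|_{\rm op}/\sqrt k$ of $x$, then (iii) holds with $2\kappa$ in place of $\kappa$.*

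Parts (i) and (ii) do not involve $\boldsymbol L_1$. However large it is, it can act in only one of the $k$ directions of each column, and the gradient grows at most linearly in $W$. When the symmetry acts on all the parameters, we recover ordinary smoothness.

**Corollary 1.** *Under Assumptions 1 and 3 with $x=W$, let $B_R=\{W:\|W\|_{\rm op}\le R\}$ and $\kappa_R=\sqrt2\,bR/\sqrt k$.*

*(a) If (3) holds on $B_R$, then for all $x,y\in B_R$,*
$$\|\nabla F(y)-\nabla F(x)\|_2\le(1+\kappa_R)L\|y-x\|_2,$$
$$\|\nabla F(y)-\nabla F(x)\|_1\le(1+\kappa_R)\|\boldsymbol L_0\|_1\|y-x\|_\infty .$$

*(b) Suppose that Assumption 2 holds with $L>0$ and that the sublevel set lies in $B_R$. Then GD with step size $1/((1+\kappa_R)L)$ reaches $\|\nabla F\|_2\le\epsilon$ within $2(1+\kappa_R)L(F(x_1)-F^*)/\epsilon^2$ steps.*

*(c) If $F$ is a polynomial of degree $m\ge2$ and (3) holds on $B_{2R}$, then $\|\nabla\partial_jF\|_2\le2\sqrt2(m-1)a_j$ on $B_R$, whatever $\boldsymbol L_1$ is.*

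**Remark 1** The factor $\kappa$ is sharp up to a constant. Take $n=1$ and $d=k$, and write $r=\|w\|_2$. For $\alpha>0$, let $F$ be the radial function with $\nabla F(w)=\frac\alpha3(2+\cos br)w$. Then
$$\nabla\partial_jF=\tfrac\alpha3(2+\cos br)e_j-\tfrac{\alpha b}3\sin(br)\,w_j\,w/r,$$
so (3) holds with $a_j=\alpha$ and $L_{1,j}=b$. Where $\sin br=-1$, the radial curvature exceeds $\alpha br/3=\kappa L/(3\sqrt2)$.

**Remark 2** There is no such restriction under (1). The rotation-invariant function $L_0\cosh(L_1\|w\|_2)/L_1^2$ satisfies (1), and its curvature exceeds $L_0e^{L_1\|w\|_2}/2$ for every $k$.

**Remark 3** The hypotheses of [4, Theorem 1] imply that the step size $\eta$ and the momentum $\beta_1$ satisfy $\eta\sqrt d\,b\le(1-\beta_1)/10$. Thus, whenever that theorem applies,
$$\kappa\le\frac{(1-\beta_1)\|W\|_{\rm op}}{7\eta\sqrt{dk}}.$$
For scale, take $\beta_1=0.9$ and the dimensions and peak learning rate of the GPT-2 experiment in [4], namely $d\approx5\cdot10^7$, $k=41$, and $\eta=2.5\cdot10^{-4}$. Then $\kappa\le0.0013\|W\|_{\rm op}$. At such a step size, the $\boldsymbol L_1$ term on a head can match the $\boldsymbol L_0$ term only if its spectral norm is in the hundreds.

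### 4.2 Losses without Symmetry

**Theorem 2.** *For a polynomial $F$ that is bounded from below, the following are equivalent.*

*(a) $F$ satisfies Assumption 2 for some $\boldsymbol L_0,\boldsymbol L_1$.*

*(b) $F$ satisfies (4) for every $j\in[d]$.*

*(c) $F$ has the form*
$$F(x)=Q(x_{S_0})+\sum_{l=1}^m\phi_l(\langle u_l,x\rangle),$$
*where $Q$ has degree at most two, the $\phi_l$ are univariate polynomials, and the sets $S_0,\operatorname{supp}u_1,\dots,\operatorname{supp}u_m$ are pairwise disjoint.*

So, the only polynomial problems covered by the condition consist of a quadratic problem and independent one-dimensional problems.

One could try to escape this by working with layers. The layer-wise condition, as written in [9], has only the displacement of the same layer on its right-hand side. This makes $F$ separable across layers by definition. The natural repair is to use the full displacement, as in (2). The next theorem shows that, for polynomials with no constant direction, this still allows at most bilinear interactions.

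**Theorem 3.** *Let $F$ be a polynomial that is bounded from below, with $\partial_vF\not\equiv0$ for every $v\ne0$. Partition $[d]$ into blocks $S_1,\dots,S_m$. Suppose that, for each $l$, the Jacobian of $\nabla_{S_l}F:\mathbb R^d\to\mathbb R^{S_l}$ is bounded on $\{\|\nabla_{S_l}F\|_2\le1\}$. Then $F(x)=Q(x)+\sum_lf_l(x_{S_l})$, where $Q$ has degree at most two.*

For general functions, we show that the condition depends on an exceptional choice of coordinates.

**Theorem 4.** *Let $r\ge2$ and let $f\in C^2(\mathbb R^r)$ satisfy $f(z)/\|z\|_2^2\to\infty$ as $\|z\|_2\to\infty$. Let $A\in\mathbb R^{r\times d}$ have rank $r$. For Haar-almost every $U\in O(d)$, the function $F(x)=f(AUx)$ violates (4) in every coordinate. In particular, it violates Assumption 2 for all $\boldsymbol L_0,\boldsymbol L_1$.*

The hypotheses on $r$ and on the growth cannot be dropped, since $\langle u,x\rangle^4$ and $\|x\|_2^2$ satisfy Assumption 2 in every basis.

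Theorems 2 and 3 rest on the following two lemmas.

**Lemma 2.** *Let $F$ be a polynomial that is bounded from below and satisfies (4) for coordinate $j$. Then $\partial_jF=q_j(x_j-s_j)$, where $q_j$ is a real univariate polynomial and $s_j$ is a real polynomial that does not involve $x_j$.*

In words, $\partial_jF$ has the same profile, up to a shift, on every line parallel to $e_j$.

**Lemma 3.** *Let $P$ be a polynomial map on $\mathbb R^d$ and let $\Lambda=\{v:\partial_vP\equiv0\}$. If the translates $P(x+\cdot)$, $x\in X$, have uniformly bounded coefficients, then $X$ lies within a bounded distance of $\Lambda$.*

Lemma 3 is classical in Hörmander's theory of complete polynomials [6]. We include its short proof.

*Proof sketch of Theorems 1–4.* Each proof finds many points where a partial derivative is small. For Theorem 1, we rotate until one entry of $g_c$ vanishes. A further infinitesimal rotation changes that entry at rate $\|g_c\|_2$, and only $a_j$ is available to bound this rate.

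For Theorems 2 and 3, we minimize along a coordinate line or a block. In Theorem 2, the symmetry of the Hessian and unique factorization then force $s_j$ to be affine whenever $q_j$ is nonlinear. In Theorem 3, Lemma 3 and a dimension count force the mixed derivatives to be constant.

For Theorem 4, a direction satisfying (4) forces the convex conjugate of $f$ to be uniformly curved across a hyperplane. A set of such directions of positive measure would contradict the subquadratic growth of the conjugate. ∎

### 4.3 What Gradient Descent Gains

Let $\Delta\ge F(x_1)-F^*$, and let $M$ bound $\|\nabla F\|_2$ on the sublevel set. Under (1), GD with a constant step size reaches $\|\nabla F\|_2\le\epsilon$ in $O((L_0+L_1M)\Delta/\epsilon^2)$ steps [13]. Conversely, for $M\ge\max(L_0/L_1,\epsilon)$ and any constant step size, [4, Theorem 2] gives a one-dimensional function $f$ satisfying (1) on which GD needs at least
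$$\frac{L_1M\big(f(x_1)-f^*-\frac{15\epsilon^2}{16L_0}\big)}{2\epsilon^2\big(1+\ln(L_1M/L_0)\big)}$$
steps. The lift $f(\sum_jx_j/\sqrt d)$ satisfies (3) with the same constants, so this lower bound also applies to the coordinate-wise class in every dimension.

**Theorem 5.** *(a) Under Assumptions 1 and 2 with $L,b>0$, GD with step size $\eta=\frac1{2bM}\ln\big(1+\frac{bM}{2L}\big)$ reaches $\|\nabla F\|_2\le\epsilon$ within*
$$\max\left\{\frac{8bM\Delta}{\epsilon^2\ln(1+bM/(2L))},\ \frac{4b\Delta}\epsilon\right\}$$
*steps.*

*(b) There is a universal constant $c>0$ with the following property. Let $L_0\ge0$, $L_1,M,\eta>0$, $\Delta\ge M/L_1$, and $0<\epsilon\le cM$. Then there are $F:\mathbb R^2\to\mathbb R$ satisfying (1) and a starting point, with initial gap at most $\Delta$ and gradient norm at most $M$ on the sublevel set, such that GD with step size $\eta$ needs at least $cL_1M\Delta/\epsilon^2$ steps to reach $\|\nabla F\|_2\le\epsilon$.*

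Hence, for $M\ge L_0/L_1$, $\Delta\ge M/L_1$, and small $\epsilon$, the worst-case complexity of GD with the best constant step size is as follows.

| Condition | Number of steps |
|---|---|
| Norm version, $d\ge2$ | $\Theta\big(L_1M\Delta/\epsilon^2\big)$ |
| Coordinate-wise version with uniform constants, $d\ge1$ | $\Theta\Big(\dfrac{L_1M\Delta}{\epsilon^2(1+\ln(L_1M/L_0))}\Big)$ |

Under (1), a large gradient can reverse over a distance $O(1/L_1)$ by rotating. Under (3), each coordinate has to decay to zero before it changes sign, which takes a logarithmic factor longer.

## 5 Examples

The polynomial losses below all satisfy (1). Indeed, after removing the directions along which they are constant, their leading form is positive definite, of some degree $p$. By Euler's identity the gradient grows like $\|x\|_2^{p-1}$, while the Hessian is $O(\|x\|_2^{p-2})$.

**$\ell_p$ Regression and Phase Retrieval** Consider $\sum_i(\langle z_i,x\rangle-y_i)^p$ for even $p\ge4$, or $\sum_i(\langle z_i,x\rangle^2-y_i)^2$ with $p=4$. Assumption 2 holds if and only if any two data vectors are parallel or have disjoint supports.

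Sufficiency is immediate from Theorem 2. For necessity, apply $\partial_j^2$ to the leading form in Theorem 2(c). This shows that $\sum_iz_{i,j}^2\langle z_i,x\rangle^{p-2}$ vanishes on a hyperplane. So, all $z_i$ with $z_{i,j}\ne0$ are parallel.

**Symmetric Matrix Factorization** For $k\ge2$, the loss $\|W^\top W-Y\|_F^2$ satisfies Assumption 3, and its gradient grows cubically. By Theorem 1(ii), condition (3) on $B_R$ requires $L=\Omega(R^2)$ as $R\to\infty$, for any $\boldsymbol L_1$. This is the order of the ordinary smoothness constant on $B_R$.

**Poisson Regression and Weight Decay** Let $F(x)=\sum_ie^{\langle z_i,x\rangle}-\langle y,x\rangle+\frac\lambda2\|x\|_2^2$. If $\lambda=0$ and the features are nonnegative, then
$$\|\nabla\partial_jF\|_2\le\max_i\|z_i\|_2\,(|y_j|+|\partial_jF|).$$
So, there are non-separable, non-polynomial losses that use the $\boldsymbol L_1$ term.

However, any $\lambda>0$ destroys (4) as soon as some $z_i$ has two nonzero entries $z_{i,j}$ and $z_{i,l}$. To see this, minimize $F$ on the line $se_l+\mathbb Re_j$. At the minimizer $\partial_jF=0$, so (4) would bound all the exponentials that involve $x_j$, uniformly in $s$. The equation $\partial_jF=0$ would then bound $x_j$. But then $e^{\langle z_i,x\rangle}\to\infty$ as $sz_{i,l}\to\infty$, a contradiction.

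## 6 Conclusion and Limitations

The coordinate-wise $(\boldsymbol L_0,\boldsymbol L_1)$ condition is much more restrictive than the norm version. On rotation-invariant weights, it implies ordinary smoothness up to the factor $1+\kappa$. On polynomials, it forces a decomposition into a quadratic and one-dimensional problems. On superquadratic functions, it fails in almost every basis. In return, it saves GD one logarithm.

**Limitations** First, our results concern the scope of existing convergence theorems and do not contradict them. They also do not contradict measurements made only on consecutive iterates. Second, Theorem 1 assumes a twice differentiable loss, so it does not directly cover ReLU activations. It also uses the full row bound (3), and we do not claim it under the weaker assumption of [11]. Third, Theorems 2–4 are global statements, and quantitative versions on bounded sets remain open. Finally, it would be useful to have a condition that keeps different constants for different layers, lets the layers interact, and respects the symmetries of the model.

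## A Appendix

### A.1 Properties of the Coordinate-wise Condition

*Proof of Lemma 1.* Letting $y\to x$ in (2) gives (3). The converse is the Grönwall argument used for (1) in [12]. Let $h(s)$ be the value of $\partial_jF$ at distance $s$ from $x$ on the segment from $x$ to $y$. Put $K=a_j+L_{1,j}|h(0)|$. Then $|h'|\le K+b|h-h(0)|$, so $|h(s)-h(0)|\le Kse^{bs}\le2Ks$ for $s\le1/(2b)$. ∎

**Lemma 4.** *Let $P$ be a polynomial map whose Jacobian has spectral norm at most $C>0$ on $\{\|P\|_2\le1\}$. If $\|P(x)\|_2\le1/2$, then the coefficients of $P(x+\cdot)$ are bounded by a constant that depends only on $C$, the degree, and the dimensions.*

*Proof.* Along any ray from $x$, the Jacobian bound applies until $\|P\|_2$ first reaches $1$. So, $\|P\|_2\le1$ on the ball of radius $1/(2C)$ around $x$. On polynomials of bounded degree, the supremum over a fixed ball and the largest absolute coefficient are equivalent norms. ∎

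**Lemma 5.** *Let $\alpha\ge0$ and $b>0$. If $h\in C^1([0,\infty))$ satisfies $h(0)\ge0$ and $|h'|\le\alpha+b|h|$, then for all $s\ge0$,*
$$h(s)\ge h(0)e^{-bs}-\frac\alpha b(e^{bs}-1).$$

*Proof.* Let $s_0\in[0,\infty]$ be the first zero of $h$. For $s\le s_0$, we have $h'\ge-\alpha-bh$. This gives $h(s)\ge h(0)e^{-bs}-\frac\alpha b(1-e^{-bs})$, which implies the claim.

If $s_0<\infty$, the same inequality at $s_0$ gives $h(0)\le\frac\alpha b(e^{bs_0}-1)$. For $s\ge s_0$, Grönwall's inequality gives $|h(s)|\le\frac\alpha b(e^{b(s-s_0)}-1)$. Therefore,
$$h(0)e^{-bs}-h(s)\le\frac\alpha b\big(e^{bs_0}-1+e^{b(s-s_0)}-1\big)\le\frac\alpha b(e^{bs}-1),$$
where the last step uses $(e^{bs_0}-1)(e^{b(s-s_0)}-1)\ge0$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Differentiating $F(U\cdot y)=F(y)$ gives $g_c(U\cdot y)=Ug_c(y)$ for all $y$.

(i) Fix $i\in[k]$. Since $k\ge2$, there is $U\in SO(k)$ with $Uv=e_i$. Then
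$$\psi(y):=\langle v,g_c(y)\rangle=\langle e_i,g_c(U\cdot y)\rangle=\partial_{(i,c)}F(U\cdot y).$$
We have $\psi(x)=0$, so (3) at $U\cdot x$ reads $\|\nabla\partial_{(i,c)}F(U\cdot x)\|_2\le a_{(i,c)}$. The map $y\mapsto U\cdot y$ is orthogonal, hence
$$\|\nabla\psi(x)\|_2\le a_{(i,c)}. \tag{5}$$
Minimizing over $i$ proves (i).

(ii) Assume $g:=g_c(x)\ne0$ and put $\hat g=g/\|g\|_2$. Take a unit vector $v\perp g$ and the skew-symmetric matrix $A=v\hat g^\top-\hat gv^\top$. The curve $y(t)=e^{tA}\cdot x$ has initial speed
$$\|AW\|_F\le\|A\|_F\|W\|_{\rm op}=\sqrt2\|W\|_{\rm op}.$$
Moreover, $\psi(y(t))=\langle v,e^{tA}g\rangle$ has derivative $\langle v,Ag\rangle=\|g\|_2$ at $t=0$. By (5),
$$\|g\|_2\le\sqrt2\,a_{(i,c)}\|W\|_{\rm op}. \tag{6}$$

(iii) For $p\in\{1,2\}$, we have $\|g_c\|_p\le k^{1/p-1/2}\|g_c\|_2$ and $k^{1/p}\underline a_c\le\|(a_{(i,c)})_i\|_p$. So, (ii) gives $b\|g_c\|_p\le\kappa\|(a_{(i,c)})_i\|_p$. Take $p$-th powers and sum over $c$.

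For the local statement, note that (6) used (3) at just one point $U\cdot x$. Any $U$ with $(Ug)_i=0$ will do, by taking $v=U^\top e_i$.

Let $\bar a_c$ be the mean of $a_{(i,c)}$ over $i$. Fewer than $k/2$ indices have $g_i^2>2\|g\|_2^2/k$, and fewer than $k/2$ have $a_{(i,c)}>2\bar a_c$. Choose $i$ in neither group. Define $\vartheta\in[0,\pi/2]$ by $\sin\vartheta=|g_i|/\|g\|_2\le\sqrt{2/k}$. A plane rotation $U$ by the angle $\vartheta$ achieves $(Ug)_i=0$, and
$$\|U\cdot x-x\|_2\le\|U-I\|_F\|W\|_{\rm op}=2\sqrt2\sin(\vartheta/2)\|W\|_{\rm op}\le2\sin\vartheta\,\|W\|_{\rm op}\le\frac{3\|W\|_{\rm op}}{\sqrt k}.$$
Thus, $\|g\|_2\le2\sqrt2\,\bar a_c\|W\|_{\rm op}$. Since $k^{1/p}\bar a_c\le\|(a_{(i,c)})_i\|_p$, we conclude as before. ∎

*Proof of Corollary 1.* Let $w_j(x)=a_j+L_{1,j}|\partial_jF(x)|$. The set $B_R$ is convex and rotation invariant. By Theorem 1, on $B_R$ we have $\|w\|_p\le(1+\kappa_R)\|a\|_p$ for $p\in\{1,2\}$, and $b\|\nabla F\|_2\le\kappa_RL$.

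(a) By (3), $\|\nabla^2F\,\xi\|_p\le\|w\|_p\|\xi\|_2$ for every $\xi$. Integrate along the segment from $x$ to $y$. For $p=1$, also use $\|a\|_1\|\xi\|_2\le\|\boldsymbol L_0\|_1\|\xi\|_\infty$.

(b) The descent lemma [4, Lemma 1] states that, for $\|y-x\|_2\le1/b$,
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|_2\sum_jw_j(x)|y_j-x_j| .$$
For $x\in B_R$, the last term is at most $\frac12(1+\kappa_R)L\|y-x\|_2^2$, and the GD step satisfies $b\eta\|\nabla F(x)\|_2\le1$. So, each step decreases $F$ by at least $\frac\eta2\|\nabla F(x)\|_2^2$, and the iterates stay in the sublevel set. Summing the decreases gives the bound.

(c) Let $W\in B_R$ and $\|\Xi\|_F=1$. The polynomial $P(t)=\partial_jF(W+t\Xi)$ has degree at most $m-1$. By Theorem 1(ii), $|P|\le2\sqrt2Ra_j$ on $[-R,R]$. Bernstein's inequality, $|P'(0)|\le\frac{m-1}R\max_{[-R,R]}|P|$, gives the claim. ∎

### A.3 Proof of Theorem 2

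*Proof of Lemma 2.* Write $x=(t,y)$ with $t=x_j$, and let $P=\partial_jF$. If $P\equiv0$, take $q_j=s_j=0$. Otherwise, write $P=\sum_{i\le m}c_i(y)t^i$ with $c_m\not\equiv0$.

For each $y$, the univariate polynomial $F(\cdot,y)$ is bounded from below, so it has a minimizer $t_y$. Then $P(t_y,y)=0$, which in particular forces $m\ge1$. By (4) and Lemma 4 in one variable, the coefficients of $\tau\mapsto P(t_y+\tau,y)$ are bounded uniformly in $y$.

The coefficient of $\tau^m$ is $c_m(y)$. A bounded polynomial is constant, so $c_m\equiv c\ne0$. Define the polynomial $s_j(y)=-c_{m-1}(y)/(mc)$. The coefficient of $\tau^{m-1}$ equals $mc\,(t_y-s_j(y))$, so $t_y-s_j(y)$ is bounded.

It follows that the coefficients of $\tau\mapsto P(s_j(y)+\tau,y)$ are also bounded. They are polynomials in $y$, hence constants. This means that $P(s_j(y)+\tau,y)=q_j(\tau)$ for a fixed polynomial $q_j$. ∎

*Proof of Theorem 2.* **(a) ⇒ (b).** This follows from (3).

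**(c) ⇒ (a).** For $j$ outside the supports of the $u_l$, the vector $\nabla\partial_jF$ is constant. Every univariate polynomial satisfies $|\phi''|\le C(1+|\phi'|)$ for some $C$. So, for $j\in\operatorname{supp}u_l$,
$$\|\nabla\partial_jF\|_2=|u_{l,j}|\,\|u_l\|_2\,|\phi_l''|\le C\|u_l\|_2\big(|u_{l,j}|+|\partial_jF|\big).$$
This is (3), and Lemma 1 applies.

**(b) ⇒ (c).** By Lemma 2, $\partial_jF=q_j(\ell_j)$ with $\ell_j=x_j-s_j$. The symmetry of the Hessian gives, for $i\ne j$,
$$q_j'(\ell_j)\,\partial_i\ell_j=q_i'(\ell_i)\,\partial_j\ell_i. \tag{7}$$
Let $N=\{j:\deg q_j\ge2\}$ and $S_0=[d]\setminus N$.

*Step 1: $\ell_j$ is affine for $j\in N$.* Let $j\in N$ and $i\ne j$ satisfy $\partial_i\ell_j\not\equiv0$. Both sides of (7) are then nonzero. Let $\rho\in\mathbb C$ be a root of $q_j'$. The polynomial $\ell_j-\rho$ divides the left side. It is irreducible in $\mathbb C[x]$, because it is monic of degree one in $x_j$.

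This factor involves $x_i$, while the nonzero polynomial $\partial_j\ell_i=-\partial_js_i$ does not. So, it must divide $q_i'(\ell_i)$, and in particular $i\in N$. The irreducible factors of $q_i'(\ell_i)$ are the polynomials $\ell_i-\rho'$, where $\rho'$ is a root of $q_i'$. By unique factorization,
$$\ell_j-\rho=\gamma(\ell_i-\rho') \tag{8}$$
for one such root and a constant $\gamma\ne0$. Differentiating in $x_i$ gives $\partial_i\ell_j=\gamma$. Hence, $u_j:=\nabla\ell_j$ is a constant real vector, and its $j$-th entry is $1$.

*Step 2: the blocks.* By (8), every $i\in\operatorname{supp}u_j$ lies in $N$ and has $u_i$ parallel to $u_j$. So, the distinct supports of the vectors $u_j$, $j\in N$, partition $N$.

Let $S$ be one of these supports, with vector $u$. For $i\in S$, the derivative $\partial_iF$ is a function of $\langle u,x\rangle$. Therefore, the Hessian is block diagonal and $F=Q(x_{S_0})+\sum_SF_S(x_S)$. Each summand is bounded from below, because the summands have disjoint variables.

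If $w\perp u$ is supported in $S$, then $\partial_i\partial_wF_S=0$ for all $i\in S$. So, $\partial_wF_S$ is constant, and the lower bound forces it to be zero. Thus, $F_S$ is a polynomial in $\langle u,x\rangle$.

*Step 3: $Q$ is quadratic.* For $j\in S_0$, the derivative $\partial_j^2Q=q_j'$ is constant. So, every monomial of $Q$ of degree at least three is square-free. Suppose that $\deg Q\ge3$. Then the leading form of $Q$ is a nonzero multilinear form. On $\{\pm1\}^{S_0}$, it has mean zero and is not identically zero, so it is negative at some point. Along the ray through that point $Q\to-\infty$, a contradiction. ∎

### A.4 Proof of Theorem 3

*Proof of Lemma 3.* Let $P_0,\dots,P_D$ be the homogeneous parts of $P$. Define the subspaces
$$K_r=\{v:\partial_vP_s\equiv0\text{ for all }s\ge r\},$$
so that $K_{D+1}=\mathbb R^d$ and $K_1=\Lambda$. We show by downward induction that $X$ is within a bounded distance of $K_r$.

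Write $x\in X$ as $y+w$, with $y\in K_{r+1}$ and $w$ uniformly bounded. The translates $P(y+\cdot)$ also have uniformly bounded coefficients. The parts $P_s$ with $s>r$ are invariant under translation by $y$. So, the homogeneous part of degree $r-1$ of $P(y+\cdot)$ is $\partial_yP_r+P_{r-1}$, and $\partial_yP_r$ has bounded coefficients. The linear map $y\mapsto\partial_yP_r$ on $K_{r+1}$ has kernel $K_r$. Hence, $y$ is within a bounded distance of $K_r$. ∎

*Proof of Theorem 3.* We use the following observation twice. Let $G$ be $C^1$ and bounded from below, and let $x_\delta$ minimize $G(x)+\delta\sqrt{1+\|x\|_2^2}$. Then $\|\nabla G(x_\delta)\|_2\le\delta$, and $G(x_\delta)\to\inf G$ as $\delta\to0$.

Let $E_l$ be the coordinate subspace of $S_l$. Put $\Lambda_l=\{v:\partial_v\nabla_{S_l}F\equiv0\}$ and $V_l=\Lambda_l^\perp$. By definition,
$$\nabla\partial_jF(x)\in V_l\qquad\text{for all }x\text{ and all }j\in S_l. \tag{9}$$
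By Lemmas 4 and 3, the set $Z_l=\{\|\nabla_{S_l}F\|_2\le1/2\}$ is within a bounded distance of $\Lambda_l$.

*Step 1: $\dim V_l\le|S_l|$.* By the observation, every slice $x+E_l$ meets $Z_l$. So, all of $\mathbb R^d$ is within a bounded distance of the subspace $\Lambda_l+E_l$. This subspace must then be $\mathbb R^d$, which gives the bound.

*Step 2: the Hessian is invertible somewhere.* If $v\in\bigcap_l\Lambda_l$, then $\partial_vF$ is constant. The constant is zero by the lower bound, so $v=0$. Therefore, $Z=\bigcap_lZ_l$ is compact. By the observation, $F$ attains its infimum, and all its minimizers lie in $Z$.

Take a closed ball containing $Z$ in its interior. The minimum of $F$ on its boundary exceeds $F^*$. So, for all sufficiently small $g$, the function $F-\langle g,\cdot\rangle$ attains its minimum over the ball at an interior point. Thus, the image of $\nabla F$ contains a neighborhood of $0$. By Sard's theorem, $H_0=\nabla^2F(x_0)$ is invertible for some $x_0$.

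*Step 3: conclusion.* By (9) and Step 1, $V_l=H_0E_l$. So, $V_l\cap V_{l'}=\{0\}$ for $l\ne l'$. For $j\in S_l$ and $i\in S_{l'}$, differentiating (9) gives $\nabla\partial_i\partial_jF\in V_l\cap V_{l'}$. Hence, all second derivatives across different blocks are constant. Subtracting the corresponding bilinear terms leaves a function with a block diagonal Hessian. ∎

### A.5 Proof of Theorem 4

We use two standard facts about a finite convex function [5, Chapter 6]. Its distributional Hessian is a positive semidefinite matrix-valued measure. By Alexandrov's theorem, it has a second-order expansion almost everywhere, whose matrix is the density of the absolutely continuous part of this measure.

For $N\in\mathbb N$, let $V_N$ be the set of unit vectors $v\in\mathbb R^r$ such that, for all $z$,
$$|\partial_vf(z)|<1/N\quad\Longrightarrow\quad|\partial_v^2f(z)|\le N.$$
This set is closed. Since $AU$ is onto, if $F$ satisfies (4) in coordinate $j$ and $AUe_j\ne0$, then the direction of $AUe_j$ lies in some $V_N$. For a Haar-distributed $U$, this direction has the same law as the direction of $A\gamma$, where $\gamma$ is a standard Gaussian vector. That law is absolutely continuous on the sphere. So, it suffices to show that each $V_N$ is null.

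Suppose that $V_N$ has positive measure. The uniform measure on the sphere is an average of uniform measures on great circles. Hence, for some two-dimensional subspace $\Pi$, the set $V_N\cap\Pi$ has positive length. The cone
$$K=\{g\in\Pi:\ g\perp v\text{ for some }v\in V_N\cap\Pi\}$$
then meets the disc of radius $R$ in a set of area $c_KR^2$, with $c_K>0$.

For $g\in\Pi$, define $\varphi(g)=\max_{z\in\mathbb R^r}\{\langle g,z\rangle-f(z)\}$. This function is finite and convex, and $\varphi\ge-f(0)$. For every $C>0$, the function $f(z)-C\|z\|_2^2$ is bounded from below, so $\varphi(g)\le\|g\|_2^2/(4C)+O(1)$. Therefore,
$$\sup_{\|g\|_2\le R}|\varphi(g)|=o(R^2). \tag{10}$$

Fix $g\in K$, a corresponding $v$, and a maximizer $z$. Then $\partial_vf(z)=\langle g,v\rangle=0$. By the definition of $V_N$, we have $|\partial_vf(z+tv)|\le N|t|$ for $|t|\le1/N^2$. So, $f(z+tv)\le f(z)+Nt^2/2$ in this range. For $|s|\le1/N$, testing the maximum at $z+(s/N)v$ gives
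$$\varphi(g+sv)\ge\varphi(g)+s\langle v,z\rangle+\frac{s^2}{2N}.$$
Hence, $\varphi(g+sv)+\varphi(g-sv)-2\varphi(g)\ge s^2/N$. By the two facts above, the distributional Laplacian of $\varphi$ is a nonnegative measure whose density is at least $1/N$ almost everywhere on $K$.

Take a smooth $\chi\ge0$ on $\Pi$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Put $\chi_R=\chi(\cdot/R)$. Since $\Pi$ is two-dimensional, $\int|\operatorname{tr}\nabla^2\chi_R|$ does not depend on $R$. Using (10),
$$\frac{c_KR^2}N\le\int_\Pi\varphi\,\operatorname{tr}\nabla^2\chi_R\le\sup_{\|g\|_2\le2R}|\varphi(g)|\int_\Pi|\operatorname{tr}\nabla^2\chi|=o(R^2),$$
a contradiction. ∎

### A.6 Proof of Theorem 5

*Proof of (a).* Let $x$ be in the sublevel set, with $g=\nabla F(x)$ and $0<G:=\|g\|_2\le M$. Put $x(s)=x-sg/G$. For each $j$ with $g_j\ne0$, apply Lemma 5 to $h_j(s)=\operatorname{sign}(g_j)\,\partial_jF(x(s))$ with $\alpha=a_j$. By Cauchy–Schwarz,
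$$-\frac d{ds}F(x(s))=\sum_j\frac{|g_j|}Gh_j(s)\ge Ge^{-bs}-\frac Lb(e^{bs}-1).$$
By the concavity of the logarithm,
$$2b\eta G=\frac GM\ln\Big(1+\frac{bM}{2L}\Big)\le\ln\Big(1+\frac{bG}{2L}\Big).$$
So, for $0\le s\le\eta G$,
$$\frac Lb(e^{bs}-1)\le\frac Lb\,e^{-bs}(e^{2bs}-1)\le\frac G2e^{-bs}.$$
Integrating over $[0,\eta G]$ and using $1-e^{-u}\ge\frac12\min(u,1)$, we obtain
$$F(x)-F(x-\eta g)\ge\frac G{2b}\big(1-e^{-b\eta G}\big)\ge\frac14\min\Big\{\eta G^2,\frac Gb\Big\}.$$
Thus, the iterates stay in the sublevel set. At most $4\Delta\max\{1/(\eta\epsilon^2),\,b/\epsilon\}$ steps can be taken from points with $G>\epsilon$. ∎

*Proof of (b).* As in [13, 4], we use one function for large step sizes and another for small ones. For $\omega\in[1,2]$, define
$$h(u,w)=w-\cos^2(\omega u)\sin w+\sin(\omega u).$$
The derivative $\partial_wh=1-\cos^2(\omega u)\cos w$ vanishes only if $\cos^2(\omega u)=\cos w=1$. At such points, $\partial_uh=\pm\omega$. So, $\nabla h$ never vanishes.

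The derivatives of $h$ are periodic in $(\omega u,w)$. By compactness, there is a universal $C\ge4$ such that, everywhere and for all $\omega\in[1,2]$,
$$\|\nabla h\|_2\le C,\qquad\|\nabla h\nabla h^\top+\nabla^2h\|_{\rm op}\le C\|\nabla h\|_2 .$$
We prove the claim with $c=1/(8C^2)$.

**Case $\eta\ge C^2/(L_1M)$.** Put $\lambda=L_1/C$ and $B=M/C$, and define
$$F(x)=\frac B\lambda e^{h(\lambda x)},\qquad x_1=0.$$
Then $\nabla F=Be^h\nabla h$ and $\|\nabla^2F\|_{\rm op}\le\lambda C\|\nabla F\|_2$. So, (1) holds even with $L_0=0$. We have $F^*=0$ and $F(x_1)=M/L_1\le\Delta$. On the sublevel set $h\le0$, so $\|\nabla F\|_2\le BC=M$.

Let $\sigma=\eta\lambda B\ge1$. The interval $[\sigma,4\sigma]$ contains $\pi$ if $\sigma\le\pi$, and has length above $2\pi$ otherwise. So, we can choose $\omega\in[1,2]$ such that $\sigma\omega^2$ is an odd multiple of $\pi$.

Now, $\nabla F(x_1)=(B\omega,0)$, so $\lambda x_2=(-\sigma\omega,0)$. At this point, $h=0$ and $\nabla h=(-\omega,0)$. Hence, $x_3=x_1$. GD cycles forever with gradient norm $B\omega\ge M/C>\epsilon$.

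**Case $\eta<C^2/(L_1M)$.** Define
$$F(u,w)=\frac{2\epsilon}{L_1}\ln(1+e^{L_1u}),\qquad x_1=\Big(\frac\Delta{4\epsilon},0\Big).$$
Then $0<\partial_uF<2\epsilon\le M$ and $0\le\partial_u^2F\le L_1\partial_uF$. Also, $F^*=0$ and
$$F(x_1)\le\frac\Delta2+\frac{2\epsilon\ln2}{L_1}\le\Delta,$$
because $\epsilon\le M/4\le L_1\Delta/4$.

The gradient norm exceeds $\epsilon$ as long as $u>0$, and each step decreases $u$ by less than $2\epsilon\eta$. So, GD needs at least $\Delta/(8\eta\epsilon^2)\ge L_1M\Delta/(8C^2\epsilon^2)$ steps. ∎
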